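# Exact Systematicity Forces Tensor Product Representations and Soft Productions in Small, Normalization-Free Causal Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Smolensky et al. (2024) showed that a transformer *can* process meaningless symbols, by storing them in registers and using attention to run a production system. They left open whether networks that are not programmed by hand work this way. We prove that, under a behavioral condition and a size bound, they *must*.

Call a network *systematic* if renaming its $m$ symbols renames its next-token probabilities, exactly and on every input string. We consider causal softmax transformers of any depth, with residual connections and optional tanh MLPs, and without normalization or built-in positional encoding. Suppose such a network is systematic, with $m\ge 9$, fewer than $\sqrt{m-1}$ heads in total, and fewer than $m(m-3)/2$ residual coordinates summed over depth. Then the part of its computation that determines its predictions is a soft production system. A fixed affine read-out of the residual stream consists of scalar and symbol registers. On every string that omits at least three symbols, this read-out is a tensor product representation. Attention compares registers by inner products and copies them through multiples of the identity matrix.

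No genericity is assumed, and the quadratic order of the size bound is optimal. Networks with bounded weights that are nearly systematic on strings up to a finite length are close to systematic ones, with non-explicit constants. We do not show that gradient descent finds such networks, or that their registers hold discrete values.

**Note:** Section 1 summarizes all the results; the longest proof is in the Appendix.

## 1 Paper Synopsis: Must a Systematic Transformer Process Symbols?

Fodor and Pylyshyn (1988) argued that a network whose behavior is systematic must implement a symbolic architecture. Smolensky (1990) showed how vectors can carry symbolic structure: a *tensor product representation* (TPR) binds each symbol to a role by an outer product and sums the bindings.

The Transformer Production Framework of Smolensky et al. (2024) extends this from representations to whole programs. The residual stream is divided into registers. Query-key matching tests the Condition of a production, and value vectors carry out its Action.

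That construction establishes a possibility. Its authors' larger question is whether networks that nobody designed use the same mechanisms. Their Sec. 9.2 states three hypotheses: hidden vectors are variable-value structures, queries match keys subspace by subspace, and weight matrices contain identity-like blocks. We derive versions of all three from a condition on input-output behavior.

> **Box 1. Systematicity as Indifference to Names**
>
> The prompt `Q a b / c A c / a b Q d / e f A` calls for the continuation `e f / d`. Nothing about the letters matters except which of them are equal. If we exchange `e` with `x` in the prompt, we should exchange them in the continuation too.
>
> A network is *systematic* if its probabilities respect every such renaming. This says nothing about which task the network performs, and it does not mention hidden states.

### 1.1 Research Questions

**(1) Questions**

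- a. Does a transformer's behavior on token strings determine its internal computation, even for degenerate weights?
- b. If the behavior is systematic, must that computation be symbolic?
- c. What if the behavior is only approximately systematic?

The qualification in (1a) is essential. Systematic networks are special points of weight space, so a theorem about generic weights may miss all of them.

**(2) Preview of answers**, for causal softmax transformers with optional tanh MLPs and no normalization or built-in positional encoding

- a. The probabilities on all strings determine a canonical *core* of features and attention patterns. Every network with those probabilities contains this core (11).
- b. Suppose the network is exactly systematic on $m\ge9$ symbols, has $H$ heads with $H^2<m-1$, and has $D<m(m-3)/2$ residual coordinates in all. Then its core is a soft production system acting on TPRs (15).
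- c. Fix an architecture and a bound on the weights. Approximate systematicity up to some finite length then puts the weights close to those of an exactly systematic network (18).

Like Smolensky et al., we proceed through Marr's three levels: functional [Sec. 3], algorithmic [Sec. 4] and implementational [Sec. 5]. We then treat approximation [Sec. 6] and limitations [Sec. 7].

## 2 Related Work

### 2.1 Symbolic Structure in Transformers

McCoy et al. (2026) find empirically that the hidden states of many trained networks are well approximated by linearly transformed TPRs. Boix-Adserà et al. (2024) prove that transformers can generalize to unseen symbols, and Işık and Li (2026) build invariance to renaming into the architecture. These works do not ask whether the behavior forces the mechanism.

### 2.2 From Equivariant Behavior to Equivariant Weights

Shahverdi et al. (2026) prove that an equivariant network is equivariant layer by layer, provided it is identifiable in a suitable sense. They list identifiability of deep nonlinear attention as open. We use their principle that uniqueness carries a symmetry inward. Ông and Bökman (2026) classify all equivariant attention maps with *one* layer and real-vector inputs. As in their work, we must merge heads that have equal scores.

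The closest result for deep networks is that of Konda (2026), who identifies LLaMA-style decoders under explicit nondegeneracy assumptions. That theorem covers normalization, rotary positions and gated MLPs, which ours does not. It requires outputs on *soft tokens*, arbitrary real combinations of embeddings. Our hypothesis concerns only token strings, and we need no nondegeneracy. Both proofs treat exponentials as independent variables and separate heads by their poles.

The Appendix also uses the path expansion of Elhage et al. (2021). Its lemma on iterated sums adapts the classical independence argument for iterated integrals (Chen, 1977; Deneufchâtel et al., 2011).

## 3 Functional Level: Systematic Transformers

Let $\Sigma$ be a finite vocabulary with $|\Sigma|\ge2$. Write $w_{\le j}$ for the length-$j$ prefix of a string $w$.

**(3) Transformers**

- a. Let $x(w)$ be the residual vector in the last cell of $w$. It starts as an embedding of the last token.
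- b. An attention sublayer adds $\sum_h\sum_{j\le|w|}A_h(w,j)\,V_hx(w_{\le j})$, where $A_h(w,\cdot)$ is the softmax of $\langle Q_hx(w),K_hx(w_{\le j})\rangle$.
- c. An MLP sublayer adds $W'\tanh(Wx(w))$.
- d. The prediction $\Pr(\cdot\mid w)$ is the softmax of $Ux(w)$ after the last sublayer.
- e. The maps $Q_h,K_h,V_h,W,W',U$ are arbitrary affine maps.
- f. $H$ is the total number of heads. $D$ is the residual width times one more than the number of sublayers. MLP hidden widths are unrestricted.

**(4) Systematicity**

- a. A token is either *reserved* or a pair $(\sigma,\tau)$ consisting of one of $m$ *symbols* and one of finitely many *tags*. The output vocabulary has the same form, and may consist of reserved labels only.
- b. A *renaming* $\pi\in\mathfrak S_m$ permutes the symbols and fixes tags and reserved tokens. The *type* of a token is its orbit under renaming.
- c. A network is *systematic* if $\Pr(\pi b\mid\pi w)=\Pr(b\mid w)$ for every renaming $\pi$, output $b$ and nonempty string $w$.

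A single tag suffices. Tags can also carry position numbers, in which case (4c) covers every sequence of tags.

## 4 Algorithmic Level: Behavior Determines a Core Program

### 4.1 Features and Signals

A *feature* is a real function on nonempty strings. A *signal* is a tuple $v=(v_a)_{a\in\Sigma}$ of features. Its value on a string $w$ ending in $a$ is $v[w]=v_a(w)$. A *score* is a tensor $s=\sum_i q_i\otimes k_i$ of features $q_i$ and signals $k_i$, with values $s(w,w')=\sum_iq_i(w)k_i[w']$. Define

$$\operatorname{Att}(s,v)(w)=\frac{\sum_j e^{s(w,w_{\le j})}\,v[w_{\le j}]}{\sum_j e^{s(w,w_{\le j})}}.\tag{5}$$

Let $\mathcal F_0=\mathbb R$ and $\mathcal S_\ell=\mathcal F_\ell^\Sigma$. Let $\mathcal F_{\ell+1}$ be spanned by $\mathcal F_\ell$, the *neurons* $\tanh u$ with $u\in\mathcal F_\ell$, and the features $\operatorname{Att}(s,v)$ with $s\in\mathcal F_\ell\otimes\mathcal S_\ell$ and $v\in\mathcal S_\ell$. We call $\ell$ the *level*. From now on, features and signals belong to the unions $\mathcal F$ and $\mathcal S$.

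A bar denotes the quotient of a space of signals by the constant signal $1$. Adding $q\otimes1$ to $s$ does not change (5), so we regard scores as elements of $\mathcal F\otimes\bar{\mathcal S}$. The Appendix proves that features satisfy no linear relations beyond the evident ones.

**(6) Unique Reading Theorem**

- a. A signal $v$ is determined by its values $v[w]$.
- b. Suppose $\sum_s\operatorname{Att}(s,v_s)+\sum_ic_i\tanh u_i$ is constant, where the sums are finite, the scores $s$ are distinct, and the features $u_i$ are nonconstant and distinct up to sign. Then every $v_s$ is a multiple of $1$ and every $c_i$ is zero.

Thus each feature has an expansion

$$\phi=\text{const}+\sum_s\operatorname{Att}(s,\partial_s\phi)+\sum_{\pm u}(\partial_u\phi)\tanh u,\tag{7}$$

in which $\partial_s\phi\in\bar{\mathcal S}$ and $\partial_u\phi\in\mathbb R$ are unique and linear in $\phi$. If $\phi$ has level $\ell+1$, then the scores $s$, signals $\partial_s\phi$ and features $u$ that occur have level $\ell$.

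### 4.2 The Core

The centered logits $\psi_b$, obtained from $\log\Pr(b\mid w)$ by subtracting the mean over $b$, are signals. By (6a) they depend only on the predictions.

**(8) Closed families.** Let $\mathcal V\subseteq\mathcal S$ be a subspace containing $1$ and all $\psi_b$. Together with subspaces $E_a\subseteq\mathcal F$ for $a\in\Sigma$, it forms a *closed family* if:

- a. $v_a\in E_a$ for every $v\in\mathcal V$;
- b. whenever $\phi\in E_a$ and $\partial_s\phi\ne0$, we have $\partial_s\phi\in\bar{\mathcal V}$ and $s\in E_a\otimes\bar{\mathcal V}$;
- c. whenever $\phi\in E_a$ and $\partial_u\phi\neq0$, we have $u\in E_a$.

Intersections of closed families are closed. The smallest closed family is the *core*, and $(\mathcal V,E_a)$ will denote it. A score $s$ is *used at $a$* if $\partial_s\phi\ne0$ for some $\phi\in E_a$.

Now take any network with the given predictions. Let $\mathcal N$ be the span of $1$ and its $D$ residual coordinates, viewed as signals. Each head $h$ determines a tensor $B_h\in\mathcal N\otimes\bar{\mathcal N}$. Taking the $a$-component of the first factor gives its score $s_{h,a}$ at token $a$.

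Choose a basis of $\mathcal N$ consisting of $1$ and residual coordinates, and unroll the residual connections. For $x\in\mathcal N$ this gives

$$x_a=\text{const}+\sum_h\operatorname{Att}(s_{h,a},O_hx)+\sum_i c_i(x)\tanh (u_i)_a .\tag{9}$$

Here $u_i\in\mathcal N$. The linear maps $O_h:\mathcal N\to\mathcal N$ satisfy $O_h1=0$ and *do not depend on $a$*. Comparing with (7),

$$\partial_sx_a=\sum_{h:\ s_{h,a}=s}O_hx\quad\text{in }\bar{\mathcal N}.\tag{10}$$

So $\mathcal N$ and the spaces $\{x_a:x\in\mathcal N\}$ form a closed family, which contains the core.

Renamings act by $(\pi\phi)(w)=\phi(\pi^{-1}w)$ and $(\pi v)_{\pi a}=\pi(v_a)$. This action commutes with Att and tanh, so $\partial_{\pi s}(\pi\phi)=\pi\,\partial_s\phi$ by uniqueness. For a systematic network $\pi\psi_b=\psi_{\pi b}$, so $\pi$ carries closed families to closed families. We have shown:

**(11) Core Theorem.** The core depends only on the predictions. In every transformer (3) making those predictions, $\mathcal V\subseteq\mathcal N$, and each score used at $a$ is the score $s_{h,a}$ of some head. If the predictions are systematic, then $\pi\mathcal V=\mathcal V$ and $\pi E_a=E_{\pi a}$ for every renaming $\pi$.

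## 5 Implementational Level: Registers and Productions

### 5.1 Soft Production Systems

Let $f_\sigma\in\mathbb R^m$ be the one-hot vector for $\sigma$ minus the vector with all entries $1/m$. These *fillers* span the space $\Phi$ of vectors with sum zero.

**(12) Registers**

- a. A *state space* is $Y=\mathbb R^{d_0}\oplus(\mathbb R^{d_1}\otimes\Phi)$. It has $d_0$ scalar registers and $d_1$ symbol registers. Renamings act on $\Phi$ only.
- b. A *block matrix* on $Y$ has the form $M^0\oplus(M^1\otimes I_\Phi)$.
- c. A *token code* sends $(\sigma,\tau)$ to $t_\tau\oplus(r_\tau\otimes f_\sigma)$, and each reserved token $b$ to $t_b\oplus0$.

**(13) Soft production systems.** Each token type has a finite list of *productions* $\kappa$. On a string $w$ ending in $a$, the system computes a state $y(w)\in Y$ and a query $q_\kappa(w)\in Y$ for each production of $a$'s type.

- a. *Conditions.* Production $\kappa$ attends with the softmax $A_\kappa(w,\cdot)$ of $\langle q_\kappa(w),y(w_{\le j})\rangle$. It fetches $o_\kappa(w)=\sum_jA_\kappa(w,j)\,y(w_{\le j})$.
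- b. *Actions.* There are token codes $e,e_\kappa$ and block matrices $M_\kappa,M_{\kappa\kappa'}$ such that
$$y(w)=e(a)+\sum_\kappa M_\kappa o_\kappa(w)+\nu(w),\qquad q_\kappa(w)=e_\kappa(a)+\sum_{\kappa'}M_{\kappa\kappa'}o_{\kappa'}(w)+\nu_\kappa(w).$$
- c. *Neuron terms.* The vectors $\nu,\nu_\kappa$ are outputs of a tanh network applied to the fetched vectors, with weights that may depend on $a$. They commute with even renamings.
- d. *Order.* Registers and productions have levels. A register or query of level $\ell$ is computed from registers of lower level, fetched by productions of lower level. A query of level $\ell$ vanishes on registers of higher level.
- e. *Output.* The logit of $b$ is $\langle e'(b),y(w)\rangle$ plus a constant depending on the type of $b$, where $e'$ is a token code.

Since $\langle f_\sigma,f_{\sigma'}\rangle=\delta_{\sigma\sigma'}-1/m$, the symbol part of a Condition is a weighted sum of equality tests. A block matrix adds multiples of whole registers to other registers. It is the real-weighted version of the identity blocks that Smolensky et al. compile from an instruction copying one variable into another.

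### 5.2 The Core Is a Soft Production System

Assume that the network is systematic, and that $m\ge9$, $H^2<m-1$ and $D<m(m-3)/2$. Write $\mathfrak A_m$ for the group of even renamings. We use three standard facts.

**(14) Facts about permutations**, for $m\ge9$

- a. Every irreducible representation of $\mathfrak S_m$ of dimension below $m(m-3)/2$ is trivial or $\Phi$, possibly multiplied by the sign (Rasala, 1977). In particular, $\mathfrak A_m$ acts trivially on every $\mathfrak S_m$-module of dimension below $m-1$.
- b. Neither $\mathfrak A_{m-1}$ nor $\mathfrak A_m$ has a proper subgroup of index below $m-1$.
- c. $\Phi$ is absolutely irreducible under $\mathfrak A_m$. Hence the matrices on $Y$ commuting with $\mathfrak A_m$ are the block matrices.

*The state.* By (11), $\mathcal V$ is an $\mathfrak S_m$-module with $\dim\bar{\mathcal V}\le D$. Identify $\bar{\mathcal V}$ with an invariant complement of $\mathbb R1$ in $\mathcal V$. By (14a), there is an $\mathfrak A_m$-isomorphism $\iota:Y\to\bar{\mathcal V}$ for some state space $Y$. The filtration by level is invariant, so we may choose the registers compatibly with it. Define
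$$\langle\eta,y(w)\rangle=\iota(\eta)[w]\qquad(\eta\in Y).$$
Then $y(\pi w)=\pi y(w)$ for even $\pi$. Since $\mathcal V\subseteq\mathcal N$, the state is a fixed affine function of the residual coordinates.

*The productions.* The group $\mathfrak A_m$ permutes the pairs $(a,s)$ with $s$ used at $a$. Call each orbit a production. The stabilizer of $a$ permutes the at most $H<m-1$ scores used at $a$, so by (14b) it fixes each of them. A production $\kappa$ therefore has exactly one score $s_{\kappa,a}$ for each token $a$ of one type.

Through $\iota$, the tensor $s_{\kappa,a}\in E_a\otimes\bar{\mathcal V}$ is a $Y$-valued function with coordinates in $E_a$. Take it as $q_\kappa(w)$ for $w$ ending in $a$. Then $s_{\kappa,a}(w,w')=\langle q_\kappa(w),y(w')\rangle$, and $q_\kappa(\pi w)=\pi q_\kappa(w)$ for even $\pi$.

*The equations.* We have $\operatorname{Att}(s_{\kappa,a},\iota\eta)(w)=\langle\eta,o_\kappa(w)\rangle$. So (7) writes each element of $E_a$ as an affine function of the fetched vectors plus neurons. The inputs of those neurons are elements of $E_a$ of lower level.

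Apply this to the coordinates of $y$ and $q_\kappa$. We obtain (13b) and (13d), except that the matrices might depend on $a$ and need not yet be block matrices. By uniqueness in (7), the constant terms and the neuron terms separately commute with even renamings.

The vectors of $\Phi$ fixed by the even renamings that fix $\sigma$ are the multiples of $f_\sigma$. So the constant terms are token codes. The same argument applied to $\psi_b\in\mathcal V$ gives (13e). If the network has no MLPs, (9) shows that no neurons occur.

*The blocks.* For $s$ used at $a$, let $O_{a,s}$ be the endomorphism $v\mapsto\partial_sv_a$ of $\bar{\mathcal V}$. The matrix $M_\kappa$ at token $a$ is the transpose of $O_{a,s_{\kappa,a}}$.

By (10), every $O_{a,s}$ is a sum of some of the $H$ fixed maps $O_h$, restricted to $\bar{\mathcal V}$. Hence the $O_{a,s}$ span a space of dimension at most $H<m-1$. This space is an $\mathfrak S_m$-module, because $\pi O_{a,s}\pi^{-1}=O_{\pi a,\pi s}$. By (14a), for even $\pi$,
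$$O_{\pi a,\pi s}=\pi O_{a,s}\pi^{-1}=O_{a,s}.$$
So $M_\kappa$ is independent of $a$, and it is a block matrix by (14c).

The matrices $M_{\kappa\kappa'}$ are given by the tensors $(\partial_{s'}\otimes\mathrm{id})s\in\bar{\mathcal V}\otimes\bar{\mathcal V}$, for $s,s'$ used at the same token $a$. If $s=s_{h,a}$, then by (10) this tensor equals
$$\sum_{h':\ s_{h',a}=s'}(O_{h'}\otimes\mathrm{id})B_h .$$
These tensors thus span an $\mathfrak S_m$-module of dimension at most $H^2<m-1$. The same argument applies.

*The roles.* Write the symbol part of $y(w)$ as $\sum_\sigma\rho_\sigma\otimes f_\sigma$, with $\sum_\sigma\rho_\sigma=0$. Suppose $w$ omits at least three symbols. The even permutations of the omitted symbols are transitive on them and fix $w$. So their coefficients have a common value $\rho_*$.

Since $\sum_\sigma f_\sigma=0$, we may replace each $\rho_\sigma$ by $r_\sigma=\rho_\sigma-\rho_*$, which vanishes on the omitted symbols. A transposition of two omitted symbols fixes both $w$ and $y(w)$. Therefore $y(\pi w)=\pi y(w)$ for odd $\pi$ as well.

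This proves our main result.

**(15) Necessity Theorem.** Let a transformer (3) be systematic, with $m\ge9$, $H^2<m-1$ and $D<m(m-3)/2$. Then there is a soft production system, with at most $H$ productions per token type, such that:

- a. It makes the same predictions on every string.
- b. Its state $y(w)$ is an affine function of the network's residual coordinates in the last cell of $w$. The function is the same for all $w$.
- c. For each token $a$ and production $\kappa$ of its type, some head of the network has attention weights $A_\kappa(w,\cdot)$ on every string $w$ ending in $a$. These weights are invariant under even renamings.
- d. If $w$ omits at least three symbols, then
$$y(w)=t(w)\oplus\sum_{\sigma\text{ in }w}r_\sigma(w)\otimes f_\sigma,$$
where $t(\pi w)=t(w)$ and $r_{\pi\sigma}(\pi w)=r_\sigma(w)$ for every renaming $\pi$.
- e. If the network has no MLPs, the system has no neuron terms.

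Part (d) says that the state is a TPR whose roles depend on the pattern of the string and not on the names in it. By (10), each $M_\kappa$ is the summed value-output map of actual heads, expressed in the registers.

Conversely, every soft production system without neuron terms is systematic, by induction on levels. So for attention-only networks within the size bounds, being systematic is *equivalent* to computing such a system. The bounds are easy to meet. A transformer built from token codes and block matrices, with fixed numbers of registers, heads and layers, has $D=O(m)$.

### 5.3 The Size Bounds

Take $\Sigma$ to be the set of symbols. Let $\chi_\sigma$ be the signal with components $(\chi_\sigma)_a=\delta_{\sigma a}$.

**(16) Systematic networks outside the bounds**

- a. *Many heads.* Take the logits $\operatorname{Att}(1\otimes\chi_\sigma,\chi_\sigma)$. This needs $m$ heads and $D=O(m)$. The core uses all $m$ scores, so every equivalent network has heads that single out particular symbols.
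- b. *Quadratic size.* For each unordered pair of symbols, put $g_{\sigma\sigma'}=\tanh\big(\operatorname{Att}(0,\chi_\sigma)+\operatorname{Att}(0,\chi_{\sigma'})\big)$. Take the logits $\operatorname{Att}(s,\chi_\sigma)$ with $s=\sum g_{\sigma\sigma'}\otimes g_{\sigma\sigma'}$. This needs two heads and $D=O(m^2)$. The $g_{\sigma\sigma'}$ are independent by (6), so $\bar{\mathcal V}$ contains the permutation module on pairs. That module has an irreducible constituent of dimension $m(m-3)/2$, which no state space contains.

So some bound on $H$ is necessary, and the order $m^2$ of the bound on $D$ cannot be raised. There is also a threshold at the low end.

**(17) Corollary.** If a transformer (3) is systematic, $m\ge9$ and $D<m-1$, its predictions depend only on the sequence of token types. This holds for any number of heads and any MLP widths.

*Proof.* By (14a), even renamings fix every $v\in\mathcal V$. Suppose the core's features and signals of level $\ell$ depend only on types. By (7) and (8), so do its features of level $\ell+1$. If $v\in\mathcal V$ has level $\ell+1$, then $v_{\pi a}=\pi v_a=v_a$ for even $\pi$, so $v$ depends only on types too. ∎

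## 6 Approximate Systematicity

Let $\delta_n(\theta)$ be the largest violation of (4c) on strings of length at most $n$, for the network with weights $\theta$.

Fix an architecture and a closed box of weights centered at zero. The differences $\Pr(\pi b\mid\pi w)-\Pr(b\mid w)$ are real-analytic in $\theta$. The ring of functions analytic near the box is Noetherian (Frisch, 1967), so finitely many of these differences generate all the others. Hence for some $n$, the zero set of $\delta_n$ in the box is exactly the set of systematic networks in it. This set contains $\theta=0$.

Łojasiewicz's inequality says that if $f,g$ are continuous subanalytic functions on a compact set and $g$ vanishes wherever $f$ does, then $|g|\le C|f|^\eta$ for some $C,\eta>0$ (Bierstone and Milman, 1988). Apply it to $\delta_n$ and the distance to the systematic set. Finally, attention takes averages, so on the box the residual vectors are bounded and Lipschitz in $\theta$, uniformly in $w$. Thus we have:

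**(18) Stability Theorem.** For every architecture (3), vocabulary and weight bound, there are $n,C,\eta>0$ with the following property. Every network $\theta$ within the bound lies within $C\delta_n(\theta)^\eta$ of a systematic network of the same architecture. Their residual vectors differ by at most $C\delta_n(\theta)^\eta$ on strings of *every* length.

Within the size bounds, (15) applies to the nearby network.

Suppose training contexts have full support on strings of length at most $n$, and the target probabilities respect renaming. By Pinsker's inequality, an excess cross-entropy of $\Delta$ gives $\delta_n=O(\sqrt\Delta)$. So any training method that achieves small excess loss with bounded weights ends near a systematic network.

## 7 Discussion and Future Work

### 7.1 What Have We Learned?

In the regime of (15), the registers and identity blocks that Smolensky et al. chose by hand are forced by the behavior. A network may rotate them into any basis, add computations that cancel, or assign one production to different heads at different tokens. A fixed affine read-out still recovers the registers, and its own heads still carry out the productions.

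### 7.2 Limitations

- The hypothesis concerns probabilities. Getting the top prediction right on a finite test set is an open condition on the weights, and cannot force exact structure.
- The hypothesis concerns all strings. It does not cover networks required to be systematic only after a single start token, or only with correctly ordered position tags.
- Normalization, rotary positions, and ReLU or gated MLPs are not covered.
- Registers may hold superpositions of symbols, since every real choice of block matrices is systematic.
- The constants in (18) are not explicit.
- The bound $H^2<m-1$ is needed only for the matrices $M_{\kappa\kappa'}$. Elsewhere $H<m-1$ suffices, and we do not know if it suffices throughout.

### 7.3 Wrapping Up

For this class of networks, a precise version of Fodor and Pylyshyn's claim is true: systematic behavior implies symbolic structure. The structure it implies is the distributed one that Smolensky proposed.

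## Appendix A: Proof of the Unique Reading Theorem

We prefix every string by $P$ copies of one token. A transcendence theorem lets us treat the $P$ in the softmax denominators as independent of the $P$ in the exponents. Each attention path then has poles that no other path can cancel.

### A.1 Polynomials on Strings

For $f:\Sigma^*\to\mathbb R$, put $T_bf(w)=f(wb)$. Let $\mathcal P_d$ be the space of functions killed by every product of $d+1$ operators $T_b-1$, and let $\mathcal P=\bigcup_d\mathcal P_d$. Let $F$ be the free group on $\Sigma$.

**(19) Basic properties**

- a. Each $\mathcal P_d$ is finite-dimensional, and $\mathcal P$ is a ring. The $T_b$ generate a unipotent group on $\mathcal P_d$, so $F$ acts on $\mathcal P$ by ring automorphisms. The formula $f(u)=(T_uf)(\varnothing)$ extends $f$ to $F$. The extension vanishes if $f$ does, since $T_b^{-1}$ is a polynomial in $T_b$ on $\mathcal P_d$.
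- b. The sums $\mathrm S_bf(w)=\sum_{j:w_j=b}f(w_{\le j})$ lie in $\mathcal P$. With $\nabla_a=1-T_a^{-1}$, we have $\nabla_a\mathrm S_bf=\delta_{ab}f$. Write $n_b=\mathrm S_b1$ for the token counts.
- c. The value $f(b_1^{r_1}\cdots b_k^{r_k})$ is an ordinary polynomial in the $r_i$. Hence $\mathcal P$ and $\mathcal P\otimes\mathcal P$ are integral domains. In particular, finitely many nonzero elements are simultaneously nonzero somewhere.
- d. For a fixed string $u$ and nonzero $f\in\mathcal P\otimes\mathcal P$, the function $(x,y)\mapsto f(xuy,x)$ is a nonzero element of $\mathcal P\otimes\mathcal P$. Indeed, by (a), if it vanished on strings it would vanish for all $y\in F$.

### A.2 A Long Constant Prefix

Fix a token $c$. Every feature satisfies $\phi(c^P)=\phi(c)$, by induction on level. Represent $\bar{\mathcal S}$ by the *normalized* signals, those with $v[c]=0$, and use these for all keys and values. Evaluating every feature after the prefix $c^P$, (5) becomes

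$$\operatorname{Att}(s,v)(w)=\frac{\sum_je^{s(w,w_{\le j})}\,v[w_{\le j}]}{P+Z_s(w)},\qquad Z_s(w)=\sum_je^{s(w,w_{\le j})}.\tag{20}$$

Recursively, this defines $\phi(c^Pw)$ as an analytic function of real $P>0$. For nonempty $w$ it tends to $\phi(w)$ as $P\to0$. For large $P$ it is a convergent series in $\varepsilon=1/P$, which is determined by its values at integers $P$.

By (19b) and induction, this series lies in $\mathcal P[[\varepsilon]]$ and has constant term $\phi(c)$. By analytic continuation, it determines $\phi$. *We now identify each feature with its series.* Since $T_a$ is invertible, a feature that vanishes on all strings ending in $a$ is zero. This proves (6a).

Replacing $w$ by $cw$ has the same effect as replacing $P$ by $P+1$. This gives a useful fact.

**(21) Lemma.** Features that are linearly independent over $\mathbb R$ are linearly independent over $\mathbb R((\varepsilon))$.

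*Proof.* Take a shortest relation $\sum r_i(P)\phi_i=0$, with $r_1=1$. Evaluate at $cw$ and substitute $P-1$ for $P$. This gives a relation with coefficients $r_i(P-1)$. By minimality $r_i(P-1)=r_i(P)$, so each $r_i$ is constant. ∎

A score $s=\sum q_i\otimes k_i$ has components $s_b(g,h)=\sum q_i(g)(k_i)_b(h)$ in $(\mathcal P\otimes\mathcal P)[[\varepsilon]]$. By (21), these determine $s$. The constant term of $s_b$ is a real number $\log z_b$. So the constant term of $Z_s$ is $z\cdot n=\sum_bz_bn_b$.

### A.3 Separating the Exponents from the Denominators

Consider finite lists $u_1,\dots,u_r$ of convergent series without constant term such that $u_i\in\mathbb R(P)(e^{u_1},\dots,e^{u_{i-1}})$. Their entries form a real vector space $\mathcal U$. By (20), every value of a feature or score lies in $\mathbb R+\mathcal U$.

Ax (1971) proved that if $v_1,\dots,v_d\in\varepsilon\mathbb C[[\varepsilon]]$ are linearly independent over $\mathbb Q$, then the $v_i$ and $e^{v_i}$ generate a field of transcendence degree at least $d$ over $\mathbb C(\varepsilon)$.

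Apply this to a $\mathbb Z$-basis $v_1,\dots,v_d$ of the group generated by a list. The $v_i$ lie in $\mathbb R(P)(e^{v_1},\dots,e^{v_d})$, so the $e^{v_i}$ are algebraically independent over $\mathbb R(P)$. Lists can be concatenated, so we obtain:

**(22) Lemma.** The series $e^u$, for $u\in\mathcal U$, are linearly independent over $\mathbb R(P)$.

Consequently, any additive substitution in the exponents defines an $\mathbb R(P)$-algebra homomorphism on their span. We use this twice.

**(23) Lemma.** Let $u_i\in\mathcal P[[\varepsilon]]$ have real constant terms and values in $\mathbb R+\mathcal U$. If they are nonconstant and distinct up to sign, then $1$ and the $\tanh u_i$ are linearly independent over $\mathbb R$.

*Proof.* By (19c), choose $w$ at which the series $u_i(w)$ are nonconstant and distinct up to sign. Write $u_i(w)=\alpha_i+u_i'$ with $u_i'\in\mathcal U$. Choose a linear functional $\Lambda$ on $\mathcal U$ that is nonzero on every nonzero $u_i'$ and $u_i'\pm u_j'$.

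Clear denominators in a relation and substitute $e^u\mapsto e^{t\Lambda u}$ for real $t$. This gives the same relation among $1$ and the functions $\tanh(\alpha_i+t\Lambda u_i')$ of $t$. Their arguments are nonconstant affine functions, distinct up to sign. Such functions are linearly independent (Sussmann, 1992). ∎

For the second use, let $\lambda$ be a new variable and substitute $e^{u(\varepsilon)}\mapsto e^{u(\lambda)}$. This maps into $\mathbb R(P)[[\lambda]]$. The denominators $P+Z_s(w)$ and $1+e^{2u(w)}$ map to units. So each feature $\phi$ has a well-defined image $\hat\phi$, with $\hat\phi(w)\in\mathbb R(P)[[\lambda]]$, and $\phi\mapsto\hat\phi$ is linear.

To compute $\hat\phi$, write $\lambda$ for $\varepsilon$ in every $e^s$, every $Z_s$ and every neuron. The explicit $P$ in the remaining denominators (20) is left unchanged.

### A.4 Iterated Sums

Put $\Bbbk=\mathbb R(P)$ and $\mathcal K=\operatorname{Frac}(\mathcal P)(P)$. Tensor products of the spaces introduced here are over $\Bbbk$.

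For a positive vector $z$, let $L_z=P+z\cdot n$. Let $\mathcal R$ be the $\Bbbk$-algebra generated by $\mathcal P$ and all $1/L_z$. Let $\mathcal K^\circ$ consist of the elements of $\mathcal K$ that, as rational functions of $P$, have no pole at any $L_z$. Put $\mathcal Q=\mathcal K/\mathcal K^\circ$.

**(24) Lemma**

- a. The elements of $\mathcal K$ fixed by every $T_a$ are those of $\Bbbk$.
- b. $T_a^t\mathcal R\subseteq\mathcal K^\circ$ for every integer $t\ne0$.
- c. $\mathcal R\cap\nabla_a\mathcal K\subseteq\mathcal K^\circ$.

*Proof.* (a) Let $G$ be fixed. The polynomials $g\in\mathcal P[P]$ with $gG\in\mathcal P[P]$ form a nonzero space stable under each $T_a-1$. By unipotence it contains a nonzero fixed element $g$. Then $g$ and $gG$ lie in $\mathbb R[P]$.

(b) We have $T_a^tL_z=L_z+tz_a$, which is not of the form $L_{z'}$. Also, no $L_z+t$ divides a nonzero element of $\mathbb R[P]$.

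(c) Suppose $\nabla_aG\in\mathcal R$, and fix $z$. Let $E$ be the finite set of real $t$ such that $G$ has a pole at $L_z+t$. If $E$ were nonempty, $\nabla_aG$ would have poles at both $t=\max E$ and $t=\min E-z_a$. An element of $\mathcal R$ can have such a pole only at $t=0$. So $E$ is empty, and $\nabla_aG$ has no pole at $L_z$. ∎

Embed $\mathcal R$ in $\mathcal P((\varepsilon))$, where the $\mathrm S_b$ act coefficientwise and are $\Bbbk$-linear. For $\beta=(b_1,\dots,b_k)$, $r_0\in\mathcal K$ and $r_1,\dots,r_k\in\mathcal R$, define, in the fraction field of $\mathcal P((\varepsilon))$,
$$I_\beta(r_0\otimes\cdots\otimes r_k)=r_0\,\mathrm S_{b_1}\big(r_1\,\mathrm S_{b_2}(r_2\cdots \mathrm S_{b_k}r_k)\big).$$
Let $W_k$ be the span of these sums of length at most $k$, with $W_{-1}=0$. By (19b) and induction, $T_a^{\pm1}$ preserves $W_k$. Modulo $W_{k-1}$, it acts on $r_0$ alone.

**(25) Lemma.** There is a $\mathcal K$-linear map
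$$\operatorname{sym}_k:W_k\to\bigoplus_{\beta\in\Sigma^k}\mathcal K\otimes\mathcal Q^{\otimes k}$$
that kills $W_{k-1}$ and sends $I_\beta(r_0\otimes\cdots\otimes r_k)$ to $r_0\otimes[r_1]\otimes\cdots\otimes[r_k]$ in component $\beta$. It turns $T_a^{\pm1}$ into $T_a^{\pm1}\otimes\mathrm{id}$.

*Proof.* The case $k=0$ is trivial. For $k\ge1$, put $V=\bigoplus_\beta\mathcal R^{\otimes k}$. Let $\mathcal I$ be the kernel of $\mathcal K\otimes V\to W_k/W_{k-1}$. We must show that $\mathcal I$ has zero image in $\bigoplus_\beta\mathcal K\otimes\mathcal Q^{\otimes k}$.

Fix a $\Bbbk$-basis of $V$. The $\mathcal K$-space $\mathcal I$ is spanned by its vectors of minimal support, each scaled to have one coordinate equal to $1$. Applying $\nabla_a\otimes\mathrm{id}$ to such a vector stays in $\mathcal I$ and shrinks the support, so it gives zero. By (24a), $\mathcal I$ is spanned by elements $1\otimes\xi$ with $\xi\in V$.

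For such an element, $G=I(1\otimes\xi)$ lies in $W_{k-1}$. Let $\xi^a$ be the part of $\xi$ with $b_1=a$. By (19b), $\nabla_aG=I(\xi^a)$, a combination of sums of length $k-1$. Apply $\operatorname{sym}_{k-1}$. The image of $\xi^a$ in $\bigoplus\mathcal R\otimes\mathcal Q^{\otimes(k-1)}$ equals $(\nabla_a\otimes\mathrm{id})\operatorname{sym}_{k-1}G$. Its coordinates in a basis of $\bigoplus\mathcal Q^{\otimes(k-1)}$ therefore lie in $\mathcal R\cap\nabla_a\mathcal K$. By (24c), they vanish in $\mathcal Q$. ∎

### A.5 Attention Paths Have Poles

A *ground* feature is a constant plus a linear combination of neurons. A ground signal is a tuple of ground features. Write $\chi_b\phi$ for the signal whose only nonzero component is $\phi$, at token $b$. A *chain* of length $k$ is a feature
$$\operatorname{Att}\big(s_0,\chi_{b_1}\operatorname{Att}(s_1,\cdots\chi_{b_k}\operatorname{Att}(s_k,\gamma)\cdots)\big),$$
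where $\gamma$ is a nonzero normalized ground signal. Its *label* is $(s_0,b_1,\dots,b_k,s_k)$.

Expand values recursively and collect equal labels. Every feature of level $\ell+1$ becomes a ground feature plus a sum of chains with distinct labels and scores of level $\ell$. If $v$ is normalized and nonzero, $\operatorname{Att}(s,v)$ becomes a *nonempty* such sum, with $s_0=s$ in every label.

We shall prove two statements together, by induction on $\ell$.

- $(\mathrm A_\ell)$ Distinct scores of level $\ell$ have distinct series $Z_s$.
- $(\mathrm B_\ell)$ If $\phi,\phi'\in\mathcal F_\ell$ and $T_b^t\phi=\phi'$ for some token $b$ and integer $t\ne0$, then $\phi$ is constant.

**(26) Lemma.** Assume $(\mathrm A_\ell)$. Let $\phi$ be a ground feature plus a nonempty sum of chains with distinct labels and scores of level $\ell$. Let $k$ be their greatest length. Then $\operatorname{sym}_k\hat\phi$, taken coefficientwise in $\lambda$, has nonzero image in $\bigoplus_\beta\mathcal Q^{\otimes(k+1)}[[\lambda]]$.

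*Proof.* The ground feature has image in $\mathcal P[[\lambda]]$, and shorter chains have coefficients in $W_{k-1}$. Neither contributes. A chain of length $k$ has image $I_\beta(\Theta)$, where
$$\Theta=\frac{N(g_k)\prod_{i=1}^k\exp\big((s_{i-1})_{b_i}(g_{i-1},g_i)\big)}{\prod_{i=0}^k\big(P+Z_{s_i}(g_i)\big)}\in\mathcal R^{\otimes(k+1)}[[\lambda]].$$
Here $g_i$ is the string variable of the $i$th tensor factor, and $N(g)=\sum_je^{s_k(g,g_{\le j})}\gamma[g_{\le j}]$.

We have $N\ne0$. Indeed, let $(\gamma_b^{(r)})_b$ be the lowest nonzero coefficient of $\gamma$. The $\lambda^r$-coefficient of $N$ is $\sum_bz_b\mathrm S_b\gamma_b^{(r)}$, and $\nabla_b$ sends it to $z_b\gamma_b^{(r)}$.

Fix one chain of length $k$, and work in its component $\beta$. Multiply by $\prod_i\prod_{s\ne s_i}(P+Z_s(g_i))$, where $s$ ranges over all scores occurring in the chains. This preserves $\mathcal K^\circ$ in each factor, so it acts on the quotient. Any other chain in this component has a different score in some slot. That slot loses its denominator, so the chain maps to zero.

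Next divide by the exponentials, which are units with polynomial coefficients. Modulo $\mathcal K^\circ$, what remains is the tensor product over $i$ of
$$\frac{N_i\prod_{s\ne s_i}(Z_s-Z_{s_i})}{P+Z_{s_i}},$$
where $N_k=N$ and $N_i=1$ otherwise.

By $(\mathrm A_\ell)$, each numerator is nonzero in the integral domain $\mathcal P[[\lambda]]$. So the lowest coefficient of each factor is $f/L_z$ with $0\ne f\in\mathcal P$. This is nonzero in $\mathcal Q$, since $f$ does not involve $P$. The tensor product of these lowest coefficients is nonzero. ∎

**(27) Lemma.** $(\mathrm A_\ell)$ and $(\mathrm B_\ell)$ imply $(\mathrm B_{\ell+1})$.

*Proof.* Exchanging $\phi$ and $\phi'$ if necessary, assume $t>0$. Then $\phi(wb^t)=\phi'(w)$ for every $w$, so $T_b^t\hat\phi=\hat\phi'$. Expand both features into chains.

Suppose a chain occurs, and let $k$ be the greatest length in either expansion. By (25), each of $\operatorname{sym}_k\hat\phi$ and $\operatorname{sym}_k\hat\phi'$ is obtained from the other by applying $T_b^{\pm t}$ to the first factor. Both have first factors in $\mathcal R$. By (24b), both have zero image in $\bigoplus_\beta\mathcal Q^{\otimes(k+1)}[[\lambda]]$, contradicting (26).

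So both features are ground. Write each with nonconstant neurons that are distinct up to sign. If a neuron $\tanh u$ occurs in $\phi$, then (23) gives $T_b^tu=\pm u'$ for a neuron $\tanh u'$ of $\phi'$. This contradicts $(\mathrm B_\ell)$. ∎

### A.6 Distinct Scores Have Distinct Denominators

**(28) Lemma.** $(\mathrm B_\ell)$ implies $(\mathrm A_\ell)$.

*Proof.* Suppose $Z_s=Z_{s'}$. Comparing constant terms shows that $s$ and $s'$ have the same vector $z$. Put $X_b=s_b-\log z_b$ and $X_b'=s_b'-\log z_b$. By (22), for every $w$,

$$\sum_jz_{w_j}\Big(\big[X_{w_j}(w,w_{\le j})\big]-\big[X'_{w_j}(w,w_{\le j})\big]\Big)=0,\tag{29}$$

where brackets denote basis vectors of a free real vector space. Let $F$ act on two-variable series by $(uX)(g,h)=X(g,hu)$. Call $X$ *static* if $F$ fixes it. We first show that $X_b=X_b'$ whenever either is not static.

*Step 1: a cocycle.* Truncate all series after $\varepsilon^J$. Choose $d$ so that the truncations of all $X_b,X_b'$ have coefficients in $\mathcal P_d\otimes\mathcal P_d$. Let $\mathcal X$ be the set of all truncated series with such coefficients. The image $\Gamma$ of $F$ in $\mathrm{GL}(\mathcal P_d)$ is finitely generated, torsion-free and nilpotent. For a string $u$, define
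$$\xi(u)=\sum_jz_{u_j}\big([u_{\le j}X_{u_j}]-[u_{\le j}X'_{u_j}]\big)\in\mathbb R[\mathcal X].$$
Then $\xi(uv)=\xi(u)+u\,\xi(v)$.

Suppose strings $u,u'$ have the same image in $\Gamma$. Subtract the truncated equations (29) for $xuy$ and $xu'y$. The terms at positions in $x$ and $y$ cancel. What remains is $\xi(u)-\xi(u')$, with every series evaluated at $(xuy,x)$. By (19c) and (19d), we can choose $x,y$ so that this evaluation separates the finitely many series involved. Hence $\xi(u)=\xi(u')$.

So $u\mapsto(\xi(u),u)$ defines a homomorphism into $\mathbb R[\mathcal X]\rtimes\Gamma$ from the submonoid of $\Gamma$ generated by the tokens. A nilpotent group is the group of fractions of any generating submonoid (Neumann and Taylor, 1963). The homomorphism therefore extends, and $\xi$ is a 1-cocycle on $\Gamma$.

*Step 2: orbits are large.* Let $X$ be one of $X_b,X_b'$, not static. Let $\Gamma_X$ be the stabilizer of its truncation, and let $p$ be the Hirsch length of $\Gamma$. We claim that $\Gamma_X$ has Hirsch length at most $p-2$ for all large $J$.

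For large $J$, $\Gamma_X$ is proper. By unipotence it is closed under taking roots, so it corresponds to a proper subalgebra of the rational Lie algebra of $\Gamma$. A subalgebra of codimension one in a nilpotent Lie algebra contains all commutators. So if the bound fails, the stabilizer in $F$ is the kernel of a surjection $\mu:F\to\mathbb Z$.

These stabilizers decrease with $J$, and two nested kernels of this kind are equal. If the bound failed for infinitely many $J$, one kernel $\ker\mu$ would fix the untruncated series $X$.

Write $X=\sum q_i\otimes k_i$ with linearly independent features $q_i$. By (21), $\ker\mu$ fixes each $k_i$. So each coefficient of $k_i(h)$ is a polynomial in $\mu(h)$. There are two cases.

- If $\mu(c)\ne0$, then $k_i$ is constant, because it is constant on the strings $c^r$.
- If $\mu(c)=0$, then $k_i(ch)=k_i(h)$. So $k_i$ is invariant under $P\mapsto P+1$ and equals its constant term.

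In both cases $X$ is static, a contradiction.

*Step 3: the series are translates.* The group $\Gamma$ is the fundamental group of a closed orientable aspherical $p$-manifold. Poincaré duality and Shapiro's lemma (Brown, 1982, Chs. VIII and III) give
$$H^1\big(\Gamma;\mathbb R[\Gamma/\Gamma_X]\big)\cong H_{p-1}(\Gamma_X;\mathbb R).$$
For large $J$ this is zero, by Step 2.

So the component of $\xi(b)$ on the orbit of $X$ has the form $b\alpha-\alpha$. Its coefficients therefore sum to zero along each orbit of the cyclic group generated by $b$. Since $\xi(b)=z_b([bX_b]-[bX_b'])$, we get $X_b'\equiv b^tX_b$ modulo $\varepsilon^{J+1}$ for some integer $t$.

If $b$ fixes $X_b$, this gives $X_b'=X_b$. Otherwise, by unipotence, $t$ is unique for large $J$. It is then independent of $J$, and $X_b'=b^tX_b$ exactly.

Write $X_b=\sum q_i\otimes k_i$ and $X_b'=\sum q_i\otimes k_i'$ with the same independent $q_i$ and with $k_i,k_i'\in\mathcal F_\ell$. By (21), $k_i'=T_b^tk_i$. If $t\ne0$, then $(\mathrm B_\ell)$ makes every $k_i$ constant, so both series are static. Hence $t=0$ and $X_b=X_b'$.

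*Step 4: static series.* Equation (29) now reduces to
$$\sum_bz_bn_b(w)\big([X_b(w)]-[X_b'(w)]\big)=0,$$
summed over the $b$ for which both series are static. For each series $X$ occurring here, consider the linear form $\sum_bz_bn_b(\mathbf 1_{X_b=X}-\mathbf 1_{X_b'=X})$.

By (19c), choose $w$ at which distinct series take distinct values and every nonzero one of these forms is nonzero. The equation says that all the forms vanish at $w$, so all are zero. Thus $X_b=X_b'$ for every $b$, and $s=s'$. ∎

### A.7 Conclusion

Statement $(\mathrm B_0)$ is trivial. By (27) and (28), $(\mathrm A_\ell)$ holds for every $\ell$.

Take a relation as in (6b), and normalize the $v_s$. If some $v_s$ is nonzero, the relation says that a ground feature plus a nonempty sum of chains with distinct labels is zero. This contradicts (26). So all the normalized $v_s$ vanish, and (23) gives $c_i=0$ for every $i$. This proves (6). ∎
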